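# DIAGONAL COMPENSATION OF SPANNING TREE PRECONDITIONERS ON RANDOM COMPLETE NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the diagonal, maximum spanning tree (MST) and diagonally compensated maximum spanning tree (DCMST) preconditioners on the uncapacitated complete network with $N$ nodes and independent, symmetric, exponential costs. Antiparallel arcs are merged. At the centered starting point with zero potentials, once the two extreme eigenvalues are discarded, the three condition numbers have orders $N^{2+o(1)}$, $N^{4/3}$ and $(\log N)^{1/3}$ in probability. If the supplies are nonrandom and involve at most $\log N$ nodes, a separation persists with high probability along the entire central path. There, conjugate gradients with DCMST need polylogarithmically many iterations in exact arithmetic, while the other two condition numbers remain polynomially large even after $\sqrt N/10$ eigenvalues are discarded at each end.

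**Key words.** Interior point method, network flows, conjugate gradient, preconditioners, random graphs, average-case analysis.

## 1. Introduction

Network interior point codes spend much of their time on systems with matrix $A\Theta A^\top$, where $A$ is an $m\times n$ node-arc incidence matrix with one row deleted and $\Theta$ is positive and diagonal. These systems are usually solved by the preconditioned conjugate gradient (PCG) algorithm. Three standard preconditioners are the diagonal [18], the maximum spanning tree [15], and the tree compensated by the diagonal of the remaining arcs [12].

Júdice, Patrício, Portugal, Resende and Veiga [10] bounded the three condition numbers. Their bound for DCMST is never smaller than their bound for MST. Their experiments suggested that compensation pays mainly when the diagonal preconditioner is itself effective, and they recommended MST. They also recorded an unexplained exception: on a NETGEN instance, compensation appeared to help although the diagonal preconditioner failed.

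In this paper we show that this exception is the rule on a natural class of random networks, and we determine how far the bounds of [10] can be lowered there. Table 1.1 summarizes the results for the uncapacitated complete network of Section 2.

TABLE 1.1. *Condition numbers on the random complete network with $N$ nodes.*

| | Starting point, any supplies, one eigenvalue discarded at each end | Whole central path, at most $\log N$ supply and demand nodes, $\log^{O(1)}N$ eigenvalues discarded |
|---|---|---|
| Diagonal | $\Omega(N^2)$ and $O(N^2\log N)$ | at least $N^2/\log^{O(1)}N$ |
| MST | of order $N^{4/3}$ | at least $N^{1/2}/\log^{O(1)}N$ |
| DCMST | of order $(\log N)^{1/3}$ | $O(\log^4N)$ |

Earlier analyses concern the worst case. Monteiro, O'Neal and Tsuchiya [13] proved the bound $m(n-m+1)$ for MST and every $\Theta$. On our networks, this bound and those of [10] have order $N^3$ or more. Frangioni and Gentile [8] enlarged the tree to a triangulated subgraph. Spielman and Woo [17], following Boman and Hendrickson, bounded the spectrum of a tree preconditioner by the stretch of the tree; our upper bound for MST is a stretch estimate. Recursive methods solve every Laplacian system in nearly linear time [16], and we do not propose a faster general solver. We know of no earlier proof that DCMST outperforms both of its ingredients on a family of interior point systems.

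We borrow several ideas from probability. Deleting a few nodes of a sparse random graph to leave an expander appears in Coja-Oghlan [6]. Long bare paths are a known obstruction to rapid mixing [7]. The limiting spectral distribution of the diagonally scaled matrix with independent heavy-tailed weights was found in [5]. We also use the geometry of the random minimum spanning tree [1, 2], a nonlinear version of the divisible sandpile [11], and the isolation argument of [14].

We now fix notation. We put $\ell=\log N$ and assume that $N$ is large. An event holds *with high probability* (whp) if its probability tends to 1. The letter $C$ denotes constants that may change from line to line. For a vector $p$ on the nodes and an edge $e=uv$, we write $\nabla_ep=p_u-p_v$. We say that $p$ has *median zero* if at most $N/2$ entries are positive and at most $N/2$ are negative. The set of edges leaving $S$ is $\partial S$, and a function applied to a set denotes its sum over that set.

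Section 2 describes the model and Section 3 its expansion properties. Sections 4 and 5 treat the starting point and the central path, respectively. Concluding remarks are made in Section 6.

## 2. The network and the preconditioners

Let $V$ be a set of $N=m+1$ nodes. The edges $e=uv$ of the complete graph on $V$ receive independent exponential costs $c_e$ with mean $N$. The value of the mean is only a normalization. Each edge carries two uncapacitated arcs, $(u,v)$ and $(v,u)$, of cost $c_e$. Given supplies $b\in R^V$ with sum zero, we delete the constraint of a fixed node $o$ and consider
$$\min\{c^\top x \mid Ax=b,\ x\ge0\}.$$
The dual slacks are $z_{uv}=c_e-(y_u-y_v)$, and $\theta_{uv}=x_{uv}/z_{uv}$.

The two arcs of an edge contribute multiples of the same rank-one matrix to $A\Theta A^\top$. We therefore merge them into one edge of weight
$$w_e=(\theta_{uv}+\theta_{vu})/(2\mu),$$
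where $\mu$ is the barrier parameter. The merging matters: without it, the twin of every tree arc would enter the compensation.

Let $T$ be a maximum spanning tree for $w$, and define
$$E(p)=\sum_e w_e(\nabla_ep)^2,\qquad E_T(p)=\sum_{e\in T}w_e(\nabla_ep)^2,\qquad E_0(p)=\sum_e\frac{(\nabla_ep)^2}{c_e^2},$$
$$d_v=\sum_{e\ni v}w_e,\qquad D_v=\sum_{e\ni v,\ e\notin T}w_e .$$
On vectors with $p_o=0$, the form $E$ is that of $A\Theta A^\top/(2\mu)$. The diagonal, MST and DCMST preconditioners correspond to the forms
$$\sum_vd_vp_v^2,\qquad E_T(p),\qquad E_T(p)+\phi\sum_vD_vp_v^2,$$
where $\phi\in(0,2]$ is fixed. If $\lambda_1\le\dots\le\lambda_m$ are the eigenvalues of the preconditioned matrix, we put
$$\kappa_r=\lambda_{m-r}/\lambda_{r+1}.$$
Thus $\kappa_0$ is the usual condition number, and $\kappa_r$ ignores $r$ eigenvalues at each end.

**PROPOSITION 2.1.** *For the diagonal and DCMST preconditioners, the eigenvalues are at most $2$ and $2/\phi$, respectively, and at least $m/3$ of them are at least $1/4$. For MST, all eigenvalues are at least 1.*

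*Proof.* The upper bounds follow from $(\nabla_{uv}p)^2\le2p_u^2+2p_v^2$. The diagonally preconditioned matrix has trace $m$, so at least $m/3$ of its eigenvalues are at least $1/2$. The DCMST form is at most twice the diagonal form. Finally, $E\ge E_T$. □

We use the Courant–Fischer theorem throughout, together with two observations. First, if $p^1,\dots,p^j$ have disjoint supports, then
$$E\Big(\sum_i a_ip^i\Big)\le2\sum_ia_i^2E(p^i).\tag{2.1}$$
Second, $E$ and $E_T$ do not change when a constant is added to $p$, so test vectors for MST need not vanish at $o$.

## 3. Expansion of the network

Let $G_t$ be the graph of edges of cost at most $t$. It is a binomial random graph with edge probability $1-\exp(-t/N)\le t/N$. Let $n_t(S)$ count its edges inside $S$, and let $n_t(S,S')$ count those between $S$ and $S'$. We put $R=200\ell$ and $G=G_R$.

**LEMMA 3.1.** *Whp the following hold, with $t\in\{\ell^{1/3},\ell^{2/3},R\}$ in (c) and (d).*

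*(a) $G$ is connected, its degrees are at most $2R$, and $\sum_{e\ni v,\,e\notin G}c_e^{-2}\le8/R$ for every $v$.*

*(b) $n_k(S)\le10k|S|$ for all sets $S$ and integers $k\ge1$.*

*(c) If $N/4\le|S|\le3N/4$, then $n_t(S,V\setminus S)>t|S|/10$.*

*(d) Suppose that $G[U]$ is connected, that $|U|\le3N/4$, and that either $|U|\ge R/t$ or $G[U]$ contains a cycle. Then $n_t(U',V\setminus U)>t|U'|/10$ for every $U'\subseteq U$ with $|U'|\ge|U|/2$.*

*Proof.* Connectivity is standard. By Chernoff's inequality, whp all degrees of $G_{2^jR}$ are at most $2^{j+1}R$, for all $j\ge0$. Summing over $j$ gives (a). For given $k$ and $s=|S|$, (b) fails with probability at most $(3N/s)^s(3s/(20N))^{10ks}$. The sum over $k$ and $s$ is $o(1)$.

For fixed $U'\subseteq U$ with $|U|\le 3N/4$, the variable $n_t(U',V\setminus U)$ has mean at least $t|U'|/5$. It is therefore at most $t|U'|/10$ with probability at most $\exp(-t|U'|/40)$, independently of the edges inside $U$. Taking $U'=U$ and summing over $2^N$ sets gives (c).

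By Cayley's formula, the expected number of connected sets of size $u$ in $G$ is at most $N(3R)^u$. For those containing a cycle it is at most $u^2(3R)^u$. Since $t\gg\log R$, we have
$$u^2(6R)^u\exp(-tu/80)\le\exp(-tu/100).$$
So (d) fails with probability at most $2N\exp(-R/100)+2\exp(-t/100)=o(1)$. □

We assume from now on that these properties hold.

**LEMMA 3.2.** *For each $t\in\{\ell^{1/3},\ell^{2/3},R\}$ there is a set $B_t\subset V$ with the following properties.*

*(i) If $S\cap B_t=\emptyset$ and $|S|\le N/2$, then $n_t(S,V\setminus(S\cup B_t))\ge t|S|/10$.*

*(ii) If $G[S]$ is connected, $|S|\le N/2$, and either $|S|\ge R/t$ or $G[S]$ contains a cycle, then $|S\cap B_t|<|S|/2$. In particular, $B_R=\emptyset$.*

*(iii) If $p$ has median zero, then $\sum_{v\notin B_t}p_v^2\le Ct\,E_0(p)$.*

*Proof.* Let $B=B_t$ maximize $t|B|/10-n_t(B,V\setminus B)$ subject to $|B|\le3N/4$. Comparison with the empty set and Lemma 3.1(c) give $|B|<N/4$. Comparison with $B\cup S$ gives (i).

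For (ii), let $U'$ be the union of the components of $G_t[B]$ that meet $S$. Comparison with $B\setminus U'$ gives $n_t(U',V\setminus U')\le t|U'|/10$. If $|S\cap B|\ge|S|/2$, then $U=S\cup U'$ violates Lemma 3.1(d).

For (iii), we treat positive and negative parts separately, so we may assume that $p\ge0$ has at most $N/2$ nonzero entries. Let $G'=G_t[V\setminus B]$. By (i) and Lemma 3.1(b), every set of at most $N/2$ nodes of $G'$ has total degree at most 401 times the number of edges leaving it. Cheeger's inequality then gives
$$\sum_{v\notin B}\deg_{G'}(v)\,p_v^2\le2\cdot401^2\sum_{e\in G'}(\nabla_ep)^2\le Ct^2E_0(p).$$
All these degrees are at least $t/10$, by (i). □

Taking $t=R$, we obtain
$$\|p\|^2\le C\ell E_0(p)\quad\text{if $p$ has median zero or mean zero},\tag{3.1}$$
$$\max_vp_v^2\le C\ell E_0(p)\quad\text{if }p_o=0.\tag{3.2}$$

## 4. Condition numbers at the starting point

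For any supplies, the point $y=0$, $z=c$, $x_{uv}=\mu/c_e$ is dual feasible and perfectly centered. It is a natural start for a primal-infeasible method such as that of [10], and it lies on the central path when $b=0$. At this point
$$w_e=c_e^{-2},$$
so $E=E_0$ and $T$ is the minimum cost spanning tree. The same weights, up to scale, arise if each edge carries a single arc with arbitrary orientation. The results of this section hold in that case too, with no merging.

We fix $\delta>0$ and an integer $r\ge1$. Constants in this section may depend on $\delta$, $r$ and $\phi$. Each proof discards a bounded number of events of probability at most $\delta$, which suffices because $\delta$ is arbitrary. Since the costs have density at most $1/N$,
$$\mathbb E\sum_{e\ni v,\ c_e>a}c_e^{-2}\le1/a\qquad(a>0).\tag{4.1}$$
A given node meets an edge of cost at most $a$ with probability at most $a$. Hence $d_v$ is bounded in probability for each fixed $v$.

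The expected number of cycles in $G_a$ is at most $\sum_{k\ge3}a^k$. We may thus assume that $G_a$ is a forest for some constant $a=a(\delta)\in(0,1)$. Then all edges outside $T$ cost more than $a$, and by (4.1) we may also assume that
$$\sum_vD_v\le CN.\tag{4.2}$$

**THEOREM 4.1.** *At the starting point, with probability at least $1-\delta$, the diagonal preconditioner satisfies*
$$N^2/C\le\kappa_r\le\kappa_0\le CN^2\ell .$$

*Proof.* Apart from events of small probability, the $r+1$ cheapest edges are disjoint, avoid $o$, and cost at most $C/N$. Given these edges and their costs, the other costs are independent shifted exponentials. So we may assume that the other edges meeting them have total weight at most $C$. The indicator $p$ of the two ends of a cheapest edge then has $E(p)\le C$ and $\sum d_vp_v^2\ge N^2/C$. By (2.1), $\lambda_{r+1}\le C/N^2$.

Conversely, no edge costs less than $\delta/N$, except with probability $\delta$. So (4.1) lets us assume $\sum d_v\le CN^2$, and (3.2) gives $\lambda_1\ge1/(CN^2\ell)$. Proposition 2.1 completes the proof. □

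For MST we use the following known result.

**PROPOSITION 4.2.** *Give each edge of the minimum cost spanning tree length $N^{-1/3}$ and each node mass $1/N$. This space converges in distribution, in the Gromov–Hausdorff–Prokhorov topology, to a random compact metric space with a probability measure. Almost surely that measure has no atoms.*

*Proof.* See [1, Theorem 1.1] and [2, Theorem 2.3]. □

**LEMMA 4.3.** *Whp every path of $T$ has $O(\ell)$ edges of cost greater than 2, and every path of $T$ with $k\ge\ell^3$ edges has at least $k/3$ edges of cost at least $1/100$.*

*Proof.* Condition on $G_2$, which whp has a component $Q$ with at least $N/2$ nodes. Each component of $G_2$ induces a subtree of $T$. Starting from the component of a node $v$, repeatedly add the cheapest leaving edge, which lies in $T$, together with the component at its far end. By symmetry, the far end is uniform among the nodes not yet reached. So $Q$ is reached within $\lceil3\ell\rceil$ steps, except with probability $2^{-3\ell}=o(1/N)$. A union bound over $v$ gives the first claim.

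Let $j=\lceil\ell\rceil$. The expected number of $j$-edge paths of $G_2$ in which at least half the edges cost less than $1/100$ is at most $N(2\sqrt{0.02})^j=o(1)$. By the first claim, all but $O(\ell^2)$ edges of any path of $T$ can be partitioned into $j$-edge paths of $G_2$. The second claim follows. □

**THEOREM 4.4.** *At the starting point, with probability at least $1-\delta$, the MST preconditioner satisfies*
$$N^{4/3}/C\le\kappa_r\le\kappa_0\le CN^{4/3}.$$

*Proof.* By Proposition 4.2 we may assume that $T$ has diameter at most $CN^{1/3}$. Since $T\subseteq G$, Lemma 4.3 shows that the sum of $c_e^2$ along any path of $T$ is at most $CN^{1/3}$. By the Cauchy–Schwarz inequality, $(p_u-p_v)^2\le CN^{1/3}E_T(p)$ for all $u,v$. With (4.2), this gives $\lambda_m\le CN^{4/3}$.

For the lower bound, note that the support of the limiting measure in Proposition 4.2 is infinite. Hence there are constants $\beta,\beta'>0$ such that the following holds with probability at least $1-\delta$, where $h=\beta N^{1/3}$. There are nodes $v_0,\dots,v_{r+1}$ at mutual distances greater than $7h$ in $T$, whose open balls $U_i$ of radius $h$ each contain more than $\beta'N$ nodes. (This is an open condition on the rescaled space, so it passes from the limit to large $N$.)

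Let $T_0$ be the subtree spanned by the $v_i$. It has at most $CN^{1/3}$ edges. Let $\pi(v)$ be the node of $T_0$ nearest to $v$, and let $k_i(v)$ count the edges of cost at least $1/100$ between $v_i$ and $\pi(v)$. Put
$$p^i_v=\min\{1,\max\{0,\,2-k_i(v)/h\}\}.$$
Then $p^i=1$ on $U_i$, and $p^i=0$ on the other balls by Lemma 4.3. Along $T$, this vector changes only across edges of $T_0$ of weight at most $10^4$, and each change is at most $1/h$. Thus $E_T(p^i)\le CN^{-1/3}$.

Whp any two disjoint sets of at least $\beta'N$ nodes are joined by at least $N$ edges of cost at most $20/\beta'^2$. This follows from Chernoff's inequality and a union bound over $3^N$ pairs. Applying it to $U_0$ and $U_i$, we find for $p=\sum_{i=1}^{r+1}a_ip^i$ that
$$E(p)\ge\frac NC\sum_ia_i^2,\qquad E_T(p)\le CN^{-1/3}\sum_ia_i^2.$$
Hence $\lambda_{m-r}\ge N^{4/3}/C$.

Finally, the $r+1$ cheapest edges used in Theorem 4.1 lie in $T$. Choose one end of each. Vectors supported on these ends satisfy $E_T(p)\ge N^2\|p\|^2/C$ and $E(p)-E_T(p)\le C\|p\|^2$. So $\lambda_{r+1}\le2$. □

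The next inequality explains the effect of compensation. It would be false with $d_v$ in place of $D_v$. Its proof uses the fact that each edge outside $T$ closes a cycle of heavier edges.

**LEMMA 4.5.** *With probability at least $1-\delta$, every $p$ with median zero satisfies*
$$\sum_vD_vp_v^2\le C\ell^{1/3}E(p).\tag{4.3}$$

*Proof.* We may assume that $p\ge0$ has at most $N/2$ nonzero entries. By Lemma 3.1(a) and (3.1), edges outside $G$ contribute at most $CE(p)$. Let $D'_v$ be the part of $D_v$ due to edges of $G$.

Let $\hat c_e$ be the least $t$ for which $e$ lies on a cycle of $G_t$. Put $f_e=\hat c_e^{-2}$ if $\hat c_e\le R$, and $f_e=0$ otherwise. Then $f_e\le\min\{w_e,a^{-2}\}$, and $f_e=w_e$ for $e\in G\setminus T$. Splitting the costs into dyadic ranges and using Lemma 3.1(b), we get
$$\sum_{e\subseteq S}f_e\le C|S|\quad\text{for all }S.\tag{4.4}$$
With $\tau=\ell^{-1/3}$, define
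$$F_v=\sum_{e\ni v}f_e,\qquad \sigma_v=\mathbf 1[v\notin B_{1/\tau}]+\tau\,\mathbf 1[v\notin B_{1/\tau^2}].$$
We claim that
$$D'(S)+\tau F(S)\le C\big(f(\partial S)+\sigma(S)\big)\quad\text{whenever }|S|\le N/2.\tag{4.5}$$

Both sides are additive over the components of $G[S]$, so let $G[S]$ be connected. Edges of $\partial S$ contribute at most $2f(\partial S)$ to the left side. It remains to bound
$$I_1=\sum_{e\subseteq S,\ e\notin T}f_e\qquad\text{and}\qquad I_2=\tau\sum_{e\subseteq S}f_e.$$
If $G[S]$ contains a cycle, then $\sigma(S)\ge|S|/2$ by Lemma 3.2(ii), and (4.4) suffices. So suppose that $G[S]$ is a tree, and root it.

The edges of $G[S]$ outside $T$ separate it into the components of $T[S]$. Assign to each such edge $e$ the component containing its end farther from the root. This assignment is injective. The fundamental cycle of $e$ must also leave that component through an edge $e'\in T$, and necessarily $e'\in\partial S$. The cycle lies in $G_{c_e}$, so $f_{e'}\ge f_e$. Distinct edges $e$ give distinct edges $e'$. Therefore $I_1\le f(\partial S)$.

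If $|S|\ge R\tau^2=200/\tau$, then $\sigma(S)\ge\tau|S|/2$ by Lemma 3.2(ii), and (4.4) bounds $I_2$. Otherwise, observe that every $e\subseteq S$ with $f_e>0$ lies on a cycle of $G$ all of whose edges have $f\ge f_e$. That cycle leaves $S$, so $f_e\le f(\partial S)$. Hence $I_2\le\tau|S|f(\partial S)\le200f(\partial S)$. This proves (4.5).

Apply (4.5) to the sets $\{v:p_v^2>t\}$ and integrate over $t>0$:
$$\sum_v(D'_v+\tau F_v)p_v^2\le C\sum_{e=uv}f_e|p_u^2-p_v^2|+C\sum_v\sigma_vp_v^2 .$$
By Lemma 3.2(iii), the last term is at most $CE(p)/\tau$. For the first term we use
$$C|p_u^2-p_v^2|\le\frac{C^2}{2\tau}(p_u-p_v)^2+\tau(p_u^2+p_v^2).$$
Since $f_e\le w_e$, that term is at most $C^2E(p)/(2\tau)+\tau\sum_vF_vp_v^2$. Cancelling $\tau\sum_v F_vp_v^2$ gives (4.3). □

**THEOREM 4.6.** *At the starting point, with probability at least $1-\delta$, the DCMST preconditioner satisfies $\lambda_2\ge1/(C\ell^{1/3})$,*
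$$\ell^{1/3}/C\le\kappa_r\le\kappa_1\le C\ell^{1/3},\qquad\text{and}\qquad N/C\le\kappa_0\le CN\ell .$$

*Proof.* By Proposition 2.1, only the lower end of the spectrum needs attention. If $\sum D_vp_v=0$, then subtracting a constant from $p$ can only increase $\sum D_vp_v^2$. So (4.3) holds on this hyperplane, which gives the bound on $\lambda_2$.

Inequalities (3.2) and (4.2) give $\lambda_1\ge1/(CN\ell)$. The indicator $p$ of $V\setminus\{o\}$ has $E(p)=d_o\le C$. It also has $\sum D_vp_v^2\ge N/32$, because whp $G_4$ has at least $3N/2$ edges. Hence $\lambda_1\le C/N$.

It remains to show that $\lambda_{r+1}\le C\ell^{-1/3}$. Put $h=\lfloor\ell^{1/3}/2\rfloor$. Fix a set $V_0\ni o$ of $\lceil N/2\rceil$ nodes and condition on the costs inside it. Whp $G_4[V_0]$ has a component $Q$ with at least $N/4$ nodes. Call a sequence $v_1,\dots,v_{2h}$ of distinct nodes outside $V_0$ a *corridor* if:

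- the edge $v_hv_{h+1}$ has cost in $(4,5]$, and the other edges $v_iv_{i+1}$ have costs in $[1,4]$;
- each of $v_1$ and $v_{2h}$ has one edge to $Q$ with cost in $[1,4]$;
- all remaining edges meeting the sequence, its *side edges*, cost more than $h^2$.

The expected number $\nu$ of corridors satisfies
$$\nu\ge NC^{-h}\exp(-2h^3)\ge N^{3/4-o(1)}.$$
Two corridors with a common node coincide up to reversal. For two disjoint sequences, the probability that both are corridors is $\exp(4h^4/N)=1+o(1)$ times the product of the individual probabilities. By Chebyshev's inequality, whp there are at least $\nu/2$ corridors.

Given that a sequence is a corridor, the costs of its side edges still have density at most $1/N$. Their expected total weight is thus at most $2h/h^2$. Two applications of Markov's inequality show that, with probability at least $1-\delta$, at most $\nu/4$ corridors have side weight greater than $8/(\delta h)$. We choose $r+1$ disjoint corridors among the others.

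The middle edge of a corridor is the costliest edge on a cycle through $Q$, so it is not in $T$. Let $p_{v_i}=\min\{i,2h+1-i\}/h$ on a chosen corridor and $p=0$ elsewhere. Then
$$E(p)\le\frac2h+\frac8{\delta h},\qquad\sum_vD_vp_v^2\ge\frac2{25}.$$
By (2.1), $\lambda_{r+1}\le C/h$. □

## 5. Condition numbers along the central path

We now assume that $b$ is nonrandom and vanishes outside a set $K\subset V$ with $1\le|K|\le\ell$. The central point with parameter $\mu$ is the primal and dual feasible point with $x_{uv}z_{uv}=\mu$ on every arc. Its weights are no longer independent. We show that, for all $\mu$ at once, they are within a constant factor of $c_e^{-2}$ outside one graph that is nearly a forest.

Put $g_e(\alpha)=\alpha/(c_e^2-\alpha^2)$. Call $p$ *interior* if $|\nabla_ep|<c_e$ for all $e$, and for such $p$ define
$$\Phi_v(p)=\sum_{u\ne v}g_{uv}(p_v-p_u).$$
At a central point the net flow from $u$ to $v$ is $2\mu g_e(y_u-y_v)$. Thus $y$ is interior and $\Phi_v(y)=0$ for $v\notin K$. Moreover,
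$$w_e=\frac{x_{uv}^2+x_{vu}^2}{2\mu^2}=g_e'(\nabla_ey)\ge c_e^{-2},\qquad w_e\le3c_e^{-2}\ \text{ if }|\nabla_ey|\le c_e/2.\tag{5.1}$$
We shift $y$ by a constant so that it has median zero.

**LEMMA 5.1.** *Let $p$ be interior and let $|\nabla_eq|\le c_e$ for all $e$. Then*
$$\sum_v\Phi_v(p)(p_v-q_v)\ge\tfrac12E_0(p)-3E_0(q).$$
*If also $\max_v|q_v|\le\ell$ and $q$ vanishes outside $U$, then $E_0(q)\le C\ell|U|$.*

*Proof.* The left side is $\sum_eg_e(\alpha)(\alpha-\alpha')$, where $\alpha=\nabla_ep$ and $\alpha'=\nabla_eq$. Orient $e$ so that $\alpha\ge0$. If $\alpha'\le\alpha/2$, the term is at least $\alpha^2/(2c_e^2)$. If $\alpha/2<\alpha'\le\alpha$, it is nonnegative. If $\alpha'>\alpha$, it equals
$$-\frac{\alpha'-\alpha}{c_e-\alpha}\cdot\frac{\alpha}{c_e+\alpha}\ge-\frac{\alpha'^2}{c_e^2}.$$
In each case it is at least $(\alpha^2/2-3\alpha'^2)/c_e^2$. The second claim follows from Lemma 3.1(a), since each edge of $G$ contributes at most 1 to $E_0(q)$. □

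Let $\rho$ be the shortest path distance for the costs, and put
$$K(t)=\{v:\rho(K,v)\le t\},\qquad Y_0=\ell/2+3\log\ell,\qquad Y=\ell/2+13\log\ell.$$

**LEMMA 5.2.** *Whp $|K(Y+1)|\le3N^{1/2}\ell^{15}$, and $\max_v|y_v|\le Y$ at every central point.*

*Proof.* Counting paths gives $\mathbb E|K(t)|\le|K|\sum_k t^k/k!\le\ell\exp(t)$. So whp $|K(t)|\le\ell^2\exp(t)$ for $t=Y_0$ and $t=Y+1$.

Order the nodes by distance from a given node, starting with that node. The distance $\rho_j$ to the $j$th node is a sum of independent exponentials with means $1/i+1/(N-i)$, for $1\le i<j$, and the order is uniform and independent of these distances [9]. Multiplying moment generating functions gives
$$\mathbb E\exp(\rho_j/2)\le C\big(jN/(N-j+1)\big)^{1/2}.$$
The average over $j$ is at most $CN^{1/2}$. Markov's inequality and a union bound now show that whp:

- any two nodes of $K$ are at distance at most $2Y_0$;
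- each node of $K$ has at least $N^{1/2}\ell^8$ nodes within distance $\ell/2+12\log\ell$.

By the first property, some shift $y'$ of $y$ satisfies $|y'_s|\le Y_0$ for all $s\in K$. Let $q_v$ be the median of the three numbers
$$\max_{s\in K}\{y'_s-\rho(s,v)\},\qquad0,\qquad\min_{s\in K}\{y'_s+\rho(s,v)\}.$$
Then $|\nabla_eq|\le c_e$, $|q_v|\le Y_0$, $q=y'$ on $K$, and $q=0$ outside $K(Y_0)$. In Lemma 5.1 with $p=y'$, the left side vanishes. Hence $E_0(y)\le CN^{1/2}\ell^6$.

By (3.1), at most $CN^{1/2}\ell^7$ nodes have $|y_v|\ge1$. The second property then gives $|y_s|\le1+\ell/2+12\log\ell\le Y$ on $K$. Since $\Phi_v(y)=0$ off $K$, the extreme values of $y$ are attained on $K$. □

We next construct a majorant of $|y|$ that can be found while examining few costs. Put $\varepsilon=\ell^{-4}$, $S_0=K(Y+1)$ and $q_v=\max\{0,Y+1-\rho(K,v)\}$. For $S\supseteq S_0$, let $\psi^S$ minimize
$$J(p)=-\frac12\sum_e\log\Big(1-\frac{(\nabla_ep)^2}{c_e^2}\Big)+\varepsilon\sum_vp_v$$
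over interior vectors $p\ge0$ with $p=Y$ on $K$ and $p=0$ off $S$. The vector $Yq/(Y+1)$ is feasible, and $J$ is a strictly convex barrier on the feasible set. So $\psi^S$ exists and is unique. It depends only on the costs of edges meeting $S$. The optimality conditions are
$$\Phi_v(\psi^S)\ge-\varepsilon\quad(v\in S\setminus K),\qquad\text{with equality if }\psi_v^S>0.\tag{5.2}$$
Start with $S=S_0$. While some $v\notin S$ has $\Phi_v(\psi^S)<-\varepsilon$, add the first such node to $S$. Let $P$ be the final set and $\psi=\psi^P$.

**LEMMA 5.3.** *Whp $|P|\le CN^{1/2}\ell^{20}$, and $|y_v|\le1/(4\ell)$ for all $v\notin P$ at every central point.*

*Proof.* Apart from its linear term, $J$ is a sum of convex functions of differences. Therefore
$$J(\max\{p,p'\})+J(\min\{p,p'\})\le J(p)+J(p').$$
By uniqueness of the minimizers, $\psi^S$ is nondecreasing in $S$. When a node $v$ is added, its value becomes positive: otherwise the minimizer would be unchanged and would violate (5.2) at $v$. Hence $\psi>0$ on $P\setminus S_0$.

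For every $v\notin K$ we have $-\varepsilon\le\Phi_v(\psi)\le0$. Here the upper bound follows from (5.2) where $\psi_v>0$, and from $\psi\ge0$ where $\psi_v=0$. The numbers $\Phi_v(\psi)$ sum to zero, so their sum over $K$ is at least $\varepsilon|P\setminus S_0|$. Since $q-\psi=1$ on $K$, Lemma 5.1 gives
$$\varepsilon|P\setminus S_0|-\varepsilon\sum_vq_v\le\sum_v\Phi_v(\psi)(q_v-\psi_v)\le3E_0(q)\le C\ell|S_0|.$$
Thus $|P|\le C\ell^5|S_0|$, which proves the first claim.

Put $\zeta=y-\psi$ and $W_t=\{v:\zeta_v>t\}$. For $t\ge0$, this set has at most $N/2$ nodes, and it avoids $K$ by Lemma 5.2. Sum the inequality $\Phi_v(y)-\Phi_v(\psi)\le\varepsilon$ over $v\in W_t$. Internal edges cancel, and $g'_e\ge c_e^{-2}$, so
$$\sum_{v\in W_t,\ u\notin W_t}\frac{\zeta_v-\zeta_u}{c_{uv}^2}\le\varepsilon|W_t|.$$
All terms are positive. By Lemma 3.2(i), at least $R|W_t|/10$ edges of $G$ leave $W_t$, so at least half of these edges have $\zeta_v-\zeta_u\le20\varepsilon R$. The degree bound now gives
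$$|W_{t-20\varepsilon R}|\ge\tfrac{41}{40}|W_t|.$$
If $W_t$ were nonempty for $t=20\varepsilon R\lceil50\ell\rceil=O(\ell^{-2})$, iteration would give $|W_0|>N$. Hence $y\le\psi+1/(4\ell)$. The same argument applies to $-y$. □

Let $H$ consist of $G_{1/\ell}$ and the edges of $G$ that meet $P$. Let $X$ be the union of the components of $H$ that meet $P$. Neither depends on $\mu$. Lemmas 5.2 and 5.3 give $|\nabla_ey|\le c_e/2$ for every $e\notin H$. So, by (5.1) and Lemma 3.1(a), at every central point
$$w_e\le3c_e^{-2}\le3\ell^2\quad(e\notin H),\qquad\sum_{e\ni v,\ e\notin H}w_e\le C\ell^3\quad(v\in V).\tag{5.3}$$

**LEMMA 5.4.** *Whp the following hold.*

*(a) $|X|\le n_0:=N^{1/2}\ell^{23}$, every component of $H$ outside $X$ has at most $\ell$ nodes, and all but $o(N)$ nodes are isolated in $H$.*

*(b) $H$ can be made a forest by deleting at most $\ell^{49}$ edges.*

*(c) For every integer $j\in[\ell,N^{1/2}]$, at least $j$ components of $H$ are single edges of cost at most $12j/N$.*

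*Proof.* First moment estimates show that whp $G_{1/\ell}$ is a forest with $o(N)$ edges and with components of at most $\ell$ nodes. Then $|X|\le\ell(2R+1)|P|$, and (a) follows.

To *process* a node is to reveal the costs of all edges at it. We can process exactly the nodes of $X$, one at a time, choosing each from the costs already revealed. We first process $S_0$ in the order of Dijkstra's algorithm from $K$. We then process the nodes added in the construction of $P$, and finally follow edges of $H$. At each step, the costs between unprocessed nodes are independent and have their original law.

Call an unprocessed node *touched* if it has a neighbor in $G$ that is processed. A newly revealed edge of $G$ can close a cycle only if it leads to a touched node. Consider those of the first $n_0$ steps at which at most $2Rn_0$ nodes are touched. Whp these are all the steps. The expected number of edges to touched nodes found in them is at most
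$$n_0\cdot2Rn_0\cdot R/N=O(\ell^{48}).$$
Markov's inequality gives (b), because outside $X$ the graph $H$ coincides with the forest $G_{1/\ell}$.

Now condition on the completed process, with $|X|\le n_0$. Whp $G_{1/\ell}[V\setminus X]$ has $(1+o(1))N/(2\ell)$ edges, and its expected number of adjacent pairs of edges is $O(N/\ell^2)$. So whp it has at least $N/(3\ell)$ single-edge components. Given this graph, each of them independently costs at most $12j/N$ with probability at least $12j\ell/N$. Fewer than $j$ do so with probability at most $\exp(-j)$. Summing over $j\ge\ell$ gives (c). □

**LEMMA 5.5.** *Whp there is a forest outside which $w_e\le N^8$ at every central point.*

*Proof.* For an edge $e=uv$, let $\mathrm{opt}(t)$ be the optimal value when $c_e$ is replaced by $t\ge0$. This function is continuous and nondecreasing. For large $t$ it equals the optimal value with $e$ forbidden. Let $t_e$ be the least $t$ at which it does so. Since $t_e$ is independent of $c_e$, whp $|c_e-t_e|\ge N^{-2}$ for all $e$.

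An edge with $c_e<t_e$ is used by every optimal flow. Some optimal flow is supported on a forest, so these edges form a forest. For any other edge and any feasible $x$,
$$c^\top x-N^{-2}(x_{uv}+x_{vu})\ge\mathrm{opt}(t_e)=\mathrm{opt}(c_e).$$
At a central point the duality gap is at most $N^2\mu$. Thus $x_{uv}+x_{vu}\le N^4\mu$, and (5.1) applies. □

We can now state the main result of this section. It covers scalings near the central path as well as those on it.

**THEOREM 5.6.** *Fix $\phi\in(0,2]$ and $\Gamma\ge1$. In the network of Section 2, let $b$ be nonrandom with at most $\ell$ nonzero entries. Whp the following hold simultaneously for all $\mu>0$, all $\Theta$ whose diagonal entries are within a factor $\Gamma$ of those at the central point with parameter $\mu$, and all maximum spanning trees for the resulting weights.*

*(i) For DCMST, all eigenvalues lie in $[N^{-11},2/\phi]$, and all but at most $\ell^{50}$ of them are at least $1/(C\ell^4)$.*

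*(ii) For MST, $\kappa_r\ge N^{1/2}/\ell^{34}$ for all $0\le r\le N^{1/2}/10$.*

*(iii) For the diagonal preconditioner, $\kappa_r\ge N^2/((r+1)^2\ell^6)$ for the same $r$.*

*Proof.* The bounds on the weights in (5.1), (5.3) and Lemma 5.5 remain valid up to the factor $\Gamma$. In particular, $E\ge E_0/\Gamma$.

(i) Call an edge *heavy* if its weight exceeds $3\Gamma\ell^2$. All heavy edges lie in $H$, and $T$ contains a maximal forest of heavy edges. By Lemma 5.4(b), at most $\ell^{49}$ heavy edges lie outside $T$. At a node meeting none of them, $D_v\le C\ell^3$ by (5.3) and Lemma 3.1(a).

Suppose that $p$ vanishes at the ends of these edges and has mean zero. Then (3.1) gives $\sum D_vp_v^2\le C\ell^4E(p)$. We have imposed at most $2\ell^{49}+1$ linear conditions, so the claim about all but $\ell^{50}$ eigenvalues follows.

An edge outside $T$ is a lightest edge of its fundamental cycle. By Lemma 5.5 its weight is at most $\Gamma N^8$. Hence $\sum D_v\le\Gamma N^{10}$, and (3.2) gives $\lambda_1\ge N^{-11}$. The upper bound is in Proposition 2.1.

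(ii) There is a set of at most $N^{1/2}$ nodes whose removal splits $T$ into components of at most $N^{1/2}$ nodes. To find it, root $T$ and repeatedly cut at a deepest node whose remaining subtree has more than $N^{1/2}$ nodes. Let $Z$ be the union of $X$ and the components of $H$ meeting this set. Then $|Z|\le2n_0$, and no edge of $H$ leaves $Z$. By (5.3), $w(\partial Z)\le CN^{1/2}\ell^{26}$.

Call a component $Q$ of $T-Z$ *good* if the tree edges leaving it have total weight at most $N^{-1/2}\ell^{27}|Q|$. The other components contain at most $CN/\ell$ nodes in all. So there are at least $N^{1/2}/2$ good components. Let $p$ be constant on each of them, zero elsewhere, and of mean zero. Then
$$E_T(p)\le N^{-1/2}\ell^{27}\|p\|^2\le CN^{-1/2}\ell^{28}E(p).$$
Thus $\lambda_{m-r}\ge N^{1/2}/(C\ell^{28})$.

Since $T$ is bipartite, there are at least $N/4$ nodes other than $o$ that are isolated in $H$ and pairwise nonadjacent in $T$. Every edge of $T$ has weight at least $1/(\Gamma R^2)$, because $G$ is connected. Vectors supported on these nodes therefore satisfy
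$$E(p)\le C\ell^3\|p\|^2\le C\ell^5E_T(p).$$
So $\lambda_{r+1}\le C\ell^5$, and (ii) follows.

(iii) Apply Lemma 5.4(c) with $j=\max\{\lceil\ell\rceil,r+2\}$, and discard the edge containing $o$, if there is one. The indicator $p$ of the ends of each remaining edge has $E(p)\le C\ell^3$ and $\sum d_vp_v^2\ge N^2/(Cj^2)$. By (2.1), $\lambda_{r+1}\le C\ell^3j^2/N^2$. Now apply Proposition 2.1. □

The few small eigenvalues of DCMST cost little in the conjugate gradient algorithm.

**COROLLARY 5.7.** *In exact arithmetic, and for every right-hand side, PCG with DCMST reduces the energy norm of the error to a fraction $\eta\in(0,1)$ of its initial value within*

*(a) $O(\ell^{1/6}\log(N/\eta))$ iterations at the starting point, on the event of Theorem 4.6;*

*(b) $O(\ell^{53}+\ell^2\log(1/\eta))$ iterations for every system covered by Theorem 5.6, on the event of that theorem.*

*Proof.* We use the polynomial construction of Axelsson and Lindskog [4]; see also [3]. Suppose that all but $k$ eigenvalues lie in $[\alpha,2/\phi]$. The polynomial $\prod_{i\le k}(1-\lambda/\lambda_i)$ vanishes at the exceptional eigenvalues and has modulus at most $(2/(\phi\lambda_1))^k$ on this interval. In both cases $\lambda_1\ge N^{-11}$.

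Multiply it by the Chebyshev polynomial for the interval, normalized to equal 1 at zero, of degree $O(\alpha^{-1/2}(k\ell+\log(1/\eta)))$. The product has modulus at most $\eta$ on the spectrum, and PCG does at least as well as this polynomial. Take $k=1$ and $\alpha=1/(C\ell^{1/3})$ in (a). Take $k=\lfloor\ell^{50}\rfloor$ and $\alpha=1/(C\ell^4)$ in (b). □

## 6. Concluding remarks

On random complete networks, the two ingredients of DCMST are poorly conditioned for different reasons. The diagonal preconditioner suffers from isolated heavy edges, which the tree represents exactly. The tree suffers from its long paths, and the compensation supplies the missing effect of the light edges. So DCMST can be effective when the diagonal preconditioner is not, and the ordering of the upper bounds in [10] does not predict the behavior on this class.

The analysis suggests two implementation rules. Antiparallel arcs should be merged before the compensation is formed. It may also pay to keep the redundant flow conservation constraint. At the starting point, the single outlying eigenvalue comes from deleting that row: if the row is kept, (4.3) places every nonzero eigenvalue in $[1/(C\ell^{1/3}),2/\phi]$.

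The results are asymptotic, and we report no experiments. The orders $N^{4/3}$ and $(\log N)^{1/3}$ are sharp, whereas we have not tried to optimize the exponents in Theorem 5.6. Our lower bounds concern the spectrum and are not lower bounds on PCG iteration counts. We leave open the behavior along the central path when the arcs have capacities or a positive fraction of the nodes have nonzero supply.
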